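# Exact Bisection and the Curved Geometry of Gap Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the gap inequalities for the max-cut problem, introduced by Laurent and Poljak in 1996, do not define a polyhedron. This answers a question of Galli, Kaparis and Letchford. For every $n\ge9$, the convex body $\mathcal G_n$ defined by these inequalities has a planar section whose boundary contains an arc of a parabola. The body is not a spectrahedron, and no subfamily of bounded gap defines it. The construction moves the weight vector of a gap inequality while its optimal bisections stay fixed. The same method gives paraboloid sections of dimension linear in $n$. As a result, approximating $\mathcal G_n$ within distance $\delta$ takes $\delta^{-\Theta(n)}$ linear inequalities as $\delta\to0$. We also prove that $\mathcal G_n$ always has an exact second-order cone representation. The body is known to be a polytope for $n\le6$, and we leave $n=7,8$ undecided.

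## 1 Introduction

Upper bounds for max-cut come from relaxations of the cut polytope $\mathrm{CUT}_n=\operatorname{conv}\{xx^\top:x\in\{\pm1\}^n\}$. Laurent and Poljak (1996) attached to each $b\in\mathbb Z^n$ the valid inequality
$$
b^\top Xb\ \ge\ \gamma(b)^2,\qquad \gamma(b)=\min_{x\in\{\pm1\}^n}|b\cdot x|. \tag{1}
$$
The number $\gamma(b)$ is the *gap* of $b$. These inequalities imply the triangle inequalities, the hypermetric inequalities and the semidefinite constraint. Let $\mathcal G_n$ be the set of symmetric matrices with unit diagonal that satisfy all of them. We ask three questions about this set. Is it a polytope? If not, how curved is it? And what kind of finite description does it have? The first is among the open problems of Galli, Kaparis and Letchford (2012).

Earlier work points in both directions. *Semidefinite theory* shows that replacing $\gamma(b)$ by $0$ gives a curved set, the elliptope (Laurent and Poljak, 1995). *Lattice theory* shows that a slight strengthening removes all of this curvature: the inequalities $b^\top Xb\ge1$, for integer $b$ with odd sum, define a polytope $\mathcal H_n$ (Deza, Grishukhin and Laurent, 1993; Deza and Dutour Sikirić, 2015). Thus $\mathcal G_n$ lies between two polytopes,
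$$
\mathrm{CUT}_n\subseteq\mathcal G_n\subseteq\mathcal H_n,
$$
which coincide for $n\le6$. *Complexity arguments* show that gaps above one and exponentially large coefficients are needed as $n$ grows, unless $\mathrm{NP}=\mathrm{coNP}$ (Galli et al., 2012). They give no information about a fixed $n$.

**Our approach: moving a distribution with fixed bisections.** Emadi (2026) proved that the softmax Jacobian $J(p)=\operatorname{Diag}(p)-pp^\top$ satisfies
$$
\|J(p)\|_{\infty\to1}=\theta(p):=4\max_{S}p(S)\bigl(1-p(S)\bigr).
$$
The norm is attained at the sign vectors of the most even bisections of $p$, and it is four times a maximum cut with weights $p_ip_j$. Up to sign changes, (1) is the statement $\langle J(p),X\rangle\le\theta(p)$.

In either form the parameter can be taken real and can move continuously. We find families of distributions that share the same optimal bisections, none of them perfect. The corresponding hyperplanes have a curved envelope. The main task is to show that the other gap inequalities do not cut this envelope away.

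**Contributions.**

**(1) Non-polyhedrality.** We compute part of a planar section of $\mathcal G_9$ exactly (Theorem 3.1). It follows that, for $n\ge9$, the body $\mathcal G_n$ is neither a polytope nor a spectrahedron.

**(2) Unbounded gaps in fixed dimension.** For $n\ge9$, no bound on the gap or on the coefficients suffices to define $\mathcal G_n$ (Corollary 3.2). This needs no complexity assumption.

**(3) The amount of curvature.** The body has paraboloid sections with $\lfloor n/9\rfloor-1$ curved directions (Theorem 4.1). We determine the exponent of polyhedral approximation up to an absolute factor (Theorem 4.2).

**(4) An exact conic description.** Finitely many $2\times2$ semidefinite constraints, with auxiliary variables, describe $\mathcal G_n$ for every $n$ (Theorem 4.3).

## 2 Geometric Framework

This section passes from integer to real weights and gives a local test for membership in $\mathcal G_n$. Proofs are in Appendix A.

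**Notation.** We write $X[b]=b^\top Xb$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\|\cdot\|$ is the Euclidean norm. Distances between matrices are Frobenius distances. The letter $x$ always denotes a sign vector.

**Definition 2.1 (Finite descriptions).** A convex set is:

1. a *polyhedron* if finitely many linear inequalities define it;
2. a *spectrahedron* if one linear matrix inequality defines it;
3. *second-order cone representable* if it is a projection of a set defined by finitely many linear constraints and $2\times2$ linear matrix inequalities.

Each property is preserved under affine preimages.

### 2.1 Gaps and Bisectability

Define $\gamma(b)$ by (1) for all real $b$. If $b\ne0$ and $p_i=|b_i|/\|b\|_1$, then
$$
\theta(p)=1-\gamma(b)^2/\|b\|_1^2.
$$
Also $\langle J(p),X\rangle=1-X[p]$ when $X$ has unit diagonal. This gives the reformulation in Section 1.

Both sides of (1) are continuous and homogeneous of degree two, and the vectors of positive gap are dense. Hence, for $X$ with unit diagonal,
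$$
X\in\mathcal G_n\iff X[b]\ge1\ \text{ for all } b\in\mathcal B_n:=\{b\in\mathbb R^n:\gamma(b)\ge1\}. \tag{2}
$$

The next lemma restates the maximum-weight bound and the dominant-atom formula of Emadi (2026, Corollary 3.4).

**Lemma 2.2 (Two regimes).** Suppose $|b_i|=\|b\|_\infty=1$, and let $\rho=\sum_{j\ne i}|b_j|$. Then $\gamma(b)\le1$. If $\rho\le1$, then $\gamma(b)=1-\rho$.

**Lemma 2.3 (Duplication).** Let $X'$ be the $n'\times n'$ matrix obtained from an $n\times n$ matrix $X$ by repeating its last row and column. Then $X'\in\mathcal G_{n'}$ if and only if $X\in\mathcal G_n$.

### 2.2 Perturbing an Average of Bisections

For a nonempty set $R$ of sign vectors, put $X_R=|R|^{-1}\sum_{x\in R}xx^\top$. Call $b$ *tight on $R$* if $|b\cdot x|=1$ for all $x\in R$. Under a definiteness condition, only tight vectors restrict the directions in which one can leave $X_R$.

**Lemma 2.4 (Local test).** Let $\mathcal B\subseteq\mathcal B_n$ meet every cube $[-M,M]^n$ in a finite union of polytopes. Let $\mathcal Y$ be a compact set of symmetric matrices with zero diagonal. Suppose that each $Y\in\mathcal Y$ satisfies:

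1. $Y[w]>0$ for every nonzero $w\in R^\perp$;
2. $Y[b]\ge0$ for every $b\in\mathcal B$ that is tight on $R$.

Then there is $\varepsilon>0$ such that, for every $Y\in\mathcal Y$, the matrix $X=X_R+\varepsilon Y$ is positive definite and satisfies $X[b]\ge1$ for all $b\in\mathcal B$.

The choice $\mathcal B=\mathcal B_n$ is allowed, because fixing the signs of all the numbers $b\cdot x$ splits $\mathcal B_n$ into finitely many polyhedra. The conclusion is then $X\in\mathcal G_n$.

To list the tight vectors we use a known fact about two-valued linear functions on a slice of the cube (see Filmus and Ihringer, 2019).

**Lemma 2.5 (Slices).** Let $2\le r\le N-2$. Suppose a linear form takes at most two values on the vectors of $\{\pm1\}^N$ with exactly $r$ minus signs. Then its coefficients are equal, with at most one exception.

## 3 An Exact Section in Nine Variables

Let
$$
a=(0,0,0,0,0,0,1,1,1),\qquad u=(1,1,1,1,1,1,-3,-3,-4),\qquad b(\mu)=a+\mu u,
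$$
and let $R=\{x:a\cdot x=1,\ u\cdot x=0\}$. This set has 27 elements. For every $\mu>1$, the vector $b(\mu)$ has gap one, and the gap is attained exactly on $\pm R$. The distribution $p_\mu$ proportional to $|b(\mu)|$ therefore has
$$
\theta(p_\mu)=1-(16\mu-3)^{-2},
$$
and its optimal bisections do not depend on $\mu$.

For real $m$ and $c$, let $Y=Y(m,c)$ be the symmetric matrix with zero diagonal and the following entries, where $i,j\le6$ are distinct:
$$
Y_{ij}=\frac{3-8m+9c}{30},\qquad Y_{i7}=Y_{i8}=\frac{3c-1}{12},\qquad Y_{i9}=\frac{1-m}{6},
$$
$$
Y_{78}=\frac c2,\qquad Y_{79}=Y_{89}=0.
$$
The entries are affine in $(m,c)$. They are chosen so that $Y[b(\mu)]=c-2m\mu+\mu^2$.

**Theorem 3.1 (Exact section).** There is $\varepsilon>0$ such that, for all $(m,c)\in[\frac12,\frac54]\times[0,2]$,
$$
X_R+\varepsilon Y(m,c)\in\mathcal G_9\iff c\ge\varphi(m):=
\begin{cases}2m-1,&\frac12\le m\le1,\\ m^2,&1\le m\le\frac54.\end{cases}
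$$

Appendix B proves this by showing that every tight vector has the form $\pm b(\mu)$ or $\pm(e_i+\mu u)$. The first family gives the curve $c=\varphi(m)$. The second imposes no restriction on the stated rectangle.

**Corollary 3.2 (Consequences).** Let $n\ge9$.

1. $\mathcal G_n$ is not a polyhedron.
2. $\mathcal G_n$ is not a spectrahedron.
3. For every positive integer $\Gamma$, some positive semidefinite matrix with unit diagonal lies outside $\mathcal G_n$ and satisfies (1) for every $b\in\mathbb Z^n$ with $\gamma(b)\le\Gamma$.

**Remark 3.3 (An integer example).** The vector $5\,b(6/5)=(6,6,6,6,6,6,-13,-13,-19)$ has gap five. The proof of part 3 shows that its inequality does not follow from semidefiniteness and all inequalities of gap at most four. It is tight at only 27 cuts, so it is not a facet of the 36-dimensional polytope $\mathrm{CUT}_9$.

## 4 Curvature and Representation in Higher Dimension

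We now move several weights at once, and then ask what description survives the curvature. Appendix C contains the proofs.

### 4.1 Paraboloid Sections

**Theorem 4.1 (Many curved directions).** Let $k\ge1$ and $n\ge9(k+1)$. There are $\eta_0>0$ and an affine map $\Phi$, from $\mathbb R^k\times\mathbb R$ to the symmetric $n\times n$ matrices with unit diagonal, such that for all $\eta\in[0,\eta_0]^k$ and $c\in[-1,1]$,
$$
\Phi(\eta,c)\in\mathcal G_n\iff c\ge\|\eta\|^2.
$$

The construction starts from nine copies of each of the weights $1,4,\dots,4^k$. We choose optimal bisections in which weight can be exchanged between consecutive sizes in only one direction. These bisections stay optimal under a $k$-dimensional family of perturbations of the weights.

### 4.2 Polyhedral Approximation

Work in the affine space of symmetric matrices with unit diagonal. Let $N_n(\delta)$ be the least number of linear inequalities defining a polyhedron that contains $\mathcal G_n$ and lies within distance $\delta$ of it. The inequalities are arbitrary, and auxiliary variables are not allowed.

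**Theorem 4.2 (Approximation exponent).** Let $n\ge9$ and $k=\max\{1,\lfloor n/9\rfloor-1\}$. There are $c_n,C_n>0$ such that, for all sufficiently small $\delta>0$,
$$
c_n\,\delta^{-k/2}\ \le\ N_n(\delta)\ \le\ C_n\,\delta^{-(n-1)/2}.
$$

### 4.3 An Exact Conic Description

**Theorem 4.3 (Second-order cones suffice).** For every $n$, the body $\mathcal G_n$ is second-order cone representable.

### 4.4 Discussion

A projection of a polyhedron is a polyhedron. For $n\ge9$, Corollary 3.2 therefore shows that Theorem 4.3 is best possible in two senses. The $2\times2$ blocks cannot be replaced by scalar inequalities. The auxiliary variables cannot be removed, whatever block size is allowed.

Blocks of size two suffice because $\mathcal H_n$ is a polytope. This confines $\mathcal G_n$ to a cone generated by finitely many matrices of rank one. Inside such a cone, the gap inequalities reduce to finitely many constraints of the form $\sum_l y_l^2/q_l\le1$.

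## 5 Conclusion

The gap inequalities fail to define a polytope from nine variables onward. The cause is that a distribution can move while its best bisections remain the same, and the envelope of the resulting inequalities reaches the boundary of $\mathcal G_n$. The number of curved directions grows linearly with $n$, yet second-order cones describe the body exactly.

**Limitations.** We do not decide whether $\mathcal G_7$ and $\mathcal G_8$ are polytopes. The exponents in Theorem 4.2 differ by a factor that tends to nine. We do not estimate the scale $\varepsilon$ of the curved sections. The description in Theorem 4.3 is very large and does not give an efficient algorithm.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.2.** Choose the signs one at a time, giving each term the sign opposite to the current sum. Every partial sum lies in $[-1,1]$, so $\gamma(b)\le1$. Also $|b\cdot x|\ge1-\rho$ for all $x$. When $\rho\le1$, equality holds if all the other terms oppose term $i$. ∎

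**Proof of Lemma 2.3.** For $b\in\mathbb R^{n'}$, let $\tilde b\in\mathbb R^n$ be obtained by replacing the coordinates $n,\dots,n'$ with their sum. Then
$$
X'[b]=X[\tilde b],\qquad \gamma(\tilde b)\ge\gamma(b), \tag{3}
$$
since every signed sum of $\tilde b$ is a signed sum of $b$. Thus $X\in\mathcal G_n$ implies $X'\in\mathcal G_{n'}$. For the converse, pad vectors in $\mathbb R^n$ with zeros, which preserves their gaps. ∎

**Proof of Lemma 2.4.**

*Violating vectors are bounded.* Write $b=v+w$ with $v\in\operatorname{span}R$ and $w\in R^\perp$. There is $\lambda>0$ with $X_R[b]\ge\lambda\|v\|^2$. By hypothesis 1 and compactness, there is $\kappa>0$ with $Y[w]\ge2\kappa\|w\|^2$ for all $Y\in\mathcal Y$. Bounding the cross term by the AM–GM inequality gives a constant $C>0$ such that
$$
Y[b]\ge\kappa\|w\|^2-C\|v\|^2\qquad(Y\in\mathcal Y).
$$
For $0<\varepsilon\le\lambda/(2C)$ we obtain
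$$
X[b]\ge\tfrac\lambda2\|v\|^2+\varepsilon\kappa\|w\|^2,
$$
so $X$ is positive definite.

Suppose $b\in\mathcal B$ and $X[b]<1$. Then $\|v\|^2<2/\lambda$. Since $\gamma(b)\ge1$, we have $X_R[b]\ge1$ and hence $Y[b]<0$. This gives $\|w\|^2\le C\|v\|^2/\kappa$. So $b$ lies in a cube that is independent of $\varepsilon$ and $Y$.

*An error bound on each piece.* The part of $\mathcal B$ in this cube is a finite union of polytopes. Let $P$ be one of them. No form $b\cdot x$ vanishes on $P$, so each has constant sign there. Hence
$$
\ell(b)=\frac1{|R|}\sum_{x\in R}\bigl(|b\cdot x|-1\bigr)
$$
is affine and nonnegative on $P$, and $X_R[b]\ge1+\ell(b)$. The zero set $F$ of $\ell$ in $P$ consists of tight vectors.

We claim that there is $C_P>0$ such that $Y[b]\ge-C_P\,\ell(b)$ for all $b\in P$ and $Y\in\mathcal Y$. If $F=P$, this follows from hypothesis 2. If $F$ is empty, it follows from compactness.

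Otherwise let $\ell_0$ be the least positive value of $\ell$ at a vertex of $P$. Write $b=(1-t)b'+tb''$, where $t\in[0,1]$, $b'\in F$, and $b''$ is a convex combination of vertices outside $F$. Then $t\le\ell(b)/\ell_0$. Let $L$ be a common Lipschitz constant on $P$ for the forms in $\mathcal Y$. Since $Y[b']\ge0$,
$$
Y[b]\ge-L\,t\operatorname{diam}P\ge-\frac{L\operatorname{diam}P}{\ell_0}\,\ell(b).
$$
This proves the claim.

Finally, take $\varepsilon\le1/C_P$ for each of the finitely many $P$. On each of them, $X[b]\ge1+(1-\varepsilon C_P)\ell(b)\ge1$. ∎

**Proof of Lemma 2.5.** Order the coefficients as $c_1\le\dots\le c_N$. Fix $r-2$ minus signs outside the positions $1,2,N-1,N$, and place the other two among these four positions. By hypothesis, the pair sums of $c_1,c_2,c_{N-1},c_N$ take at most two values.

If $c_2<c_{N-1}$, then $c_1+c_2<c_1+c_{N-1}<c_{N-1}+c_N$, a contradiction. So $c_2=\dots=c_{N-1}$. If both $c_1<c_2$ and $c_{N-1}<c_N$, then $c_1+c_2<c_2+c_{N-1}<c_{N-1}+c_N$, again a contradiction. ∎

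## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

*The set $R$.* If $x\in R$, exactly one of $x_7,x_8,x_9$ is negative. This divides $R$ into three parts.

- If $x_9=-1$, the first six coordinates range over the 15 sign vectors with two minus signs.
- If $x_7=-1$ or $x_8=-1$, they range over the 6 sign vectors with one minus sign.

The three possible values of $(x_7,x_8,x_9)$ are linearly independent.

A vector orthogonal to $R$ is constant on the first six coordinates, as one sees by exchanging a plus and a minus sign. After subtracting a multiple of $u$, it vanishes there. By independence it then vanishes on the last three coordinates too. Thus $R^\perp=\mathbb Ru$.

*Tight vectors.* Let $b$ be tight on $R$, and apply Lemma 2.5 to the part with $x_9=-1$. After subtracting a multiple of $u$, which does not affect tightness, at most one of $b_1,\dots,b_6$ is nonzero.

Suppose $b_i\ne0$ for some $i\le6$. On each part of $R$, the coordinate $x_i$ takes both signs, and $b\cdot x$ equals $b_ix_i$ plus a constant. Hence $|b_i|=1$ and all three constants vanish. By independence, $b=\pm e_i$.

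Suppose instead that $b_1=\dots=b_6=0$. Then $b$ is determined by its values $\pm1$ on the three parts. The eight possibilities are $\pm a,\pm e_7,\pm e_8,\pm e_9$.

So the tight vectors are exactly $\pm b(\mu)$ and $\pm(e_i+\mu u)$, for $\mu\in\mathbb R$ and $1\le i\le9$.

*Their gaps.* Let $V=\{0\}\cup\{\mu:|\mu|\ge1\}$. We claim that each of these vectors lies in $\mathcal B_9$ if and only if $\mu\in V$.

Let $\mu\in V$. The integer $u\cdot x$ is even, so $|1+\mu\,u\cdot x|\ge1$. Replacing $x$ by $-x$ if needed, this handles $e_i+\mu u$. It also handles $b(\mu)$ at sign vectors with $|a\cdot x|=1$. If $a\cdot x=3$, then $u\cdot x\le6-10=-4$. In that case $b(\mu)\cdot x\le3-4\mu\le-1$ for $\mu\ge1$, and $b(\mu)\cdot x\ge3$ for $\mu\le0$. The same computation shows that, for $\mu>1$, we have $|b(\mu)\cdot x|=1$ only on $\pm R$.

Conversely, the two vectors
$$
(1,1,1,1,1,-1,\ 1,1,-1),\qquad(1,1,1,-1,-1,-1,\ -1,-1,1)
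$$
satisfy $u\cdot x=2$. By permuting their first six coordinates, we see that each of $a\cdot x,x_1,\dots,x_9$ takes both values $\pm1$ subject to $u\cdot x=2$. Membership in $\mathcal B_9$ therefore requires $|2\mu+1|\ge1$ and $|2\mu-1|\ge1$. This is the condition $\mu\in V$.

*The perturbation.* Direct multiplication gives
$$
(Yu)_i=\frac{1-2m}{3}\quad(i\le6),\qquad (Yu)_7=(Yu)_8=-\frac12,\qquad (Yu)_9=1-m.
$$
Hence $Y[u]=1$ and $a^\top Yu=-m$. Also $Y[a]=c$. It follows that
$$
Y[e_i+\mu u]=\mu^2+2\mu(Yu)_i,\qquad Y[b(\mu)]=(\mu-m)^2+c-m^2. \tag{4}
$$

For $m\in[\frac12,\frac54]$, every entry of $Yu$ has absolute value at most $\frac12$. The first expression in (4) is then nonnegative for all $\mu\in V$. The minimum of the second over $V$ is attained at $\mu=\max\{1,m\}$ and equals $c-\varphi(m)$.

*Conclusion.* Apply Lemma 2.4 with $\mathcal B=\mathcal B_9$ and
$$
\mathcal Y=\{Y(m,c):\tfrac12\le m\le\tfrac54,\ \varphi(m)\le c\le2\}.
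$$
This provides $\varepsilon$ and proves membership when $c\ge\varphi(m)$. If $c<\varphi(m)$, take $\mu=\max\{1,m\}$. Then $b(\mu)\in\mathcal B_9$, while
$$
(X_R+\varepsilon Y)[b(\mu)]=1+\varepsilon\bigl(c-\varphi(m)\bigr)<1. \tag{5}
$$
By (2), the matrix is not in $\mathcal G_9$. ∎

### B.2 Proof of Corollary 3.2

Let $K=\{(m,c)\in\mathbb R^2:X_R+\varepsilon Y(m,c)\in\mathcal G_9\}$. By Lemma 2.3, $K$ is an affine preimage of $\mathcal G_n$ for every $n\ge9$.

*Part 1.* The boundary of $K$ contains an arc of a parabola. So $K$ is not a polyhedron, and neither is $\mathcal G_n$.

*Part 2.* The point $(1,1)$ is an extreme point of $K$, because $\varphi$ is strictly convex to its right. Since $\varphi$ is differentiable at $1$, the only supporting line at this point is $c=2m-1$. That line meets $K$ in a nontrivial segment, so $(1,1)$ is not exposed. Every proper face of a spectrahedron is exposed (Ramana and Goldman, 1995). Hence neither $K$ nor $\mathcal G_n$ is a spectrahedron.

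*Part 3.* Let $\Lambda=\frac1{\Gamma!}\mathbb Z$. Choose $m\in[1,\frac54]\setminus\Lambda$, and let $r>0$ be its distance from $\Lambda$. Put
$$
\mathcal B=\mathcal B_9\cap\Lambda^9,\qquad Y=Y(m,\,m^2-r^2).
$$
The set $\mathcal B$ is finite in every cube. If $b(\mu)\in\Lambda^9$, then its first coordinate $\mu$ lies in $\Lambda$. By (4), which holds for all real $c$,
$$
Y[b(\mu)]=(\mu-m)^2-r^2\ge0.
$$
The other tight vectors are handled as before.

Lemma 2.4 gives a positive definite matrix $X=X_R+\varepsilon'Y$ with $X[b]\ge1$ on $\mathcal B$. It satisfies $X[b(m)]=1-\varepsilon'r^2$, so it is not in $\mathcal G_9$.

Let $X'$ be its duplication to size $n$. Then $X'$ is positive semidefinite and lies outside $\mathcal G_n$. Semidefiniteness gives the inequalities of gap zero. If $b\in\mathbb Z^n$ and $1\le\gamma(b)\le\Gamma$, then (3) shows that $\tilde b/\gamma(b)\in\mathcal B$. Hence $X'[b]=X[\tilde b]\ge\gamma(b)^2$. ∎

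## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

By Lemma 2.3 we may take $n=9(k+1)$. Divide the coordinates into blocks $B_0,\dots,B_k$ of size nine. Let $s(x)\in\mathbb Z^{k+1}$ be the vector of block sums of $x$. For $\beta\in\mathbb R^{k+1}$, let $\hat\beta\in\mathbb R^n$ equal $\beta_j$ on $B_j$. Then $\hat\beta\cdot x=\beta\cdot s(x)$.

Let $f_0,\dots,f_k$ be the standard basis of $\mathbb R^{k+1}$, and put
$$
\alpha=(5,3,\dots,3,-1),\qquad v_l=2f_l-8f_{l-1}\quad(1\le l\le k),\qquad\beta^\circ=(1,4,\dots,4^k).
$$
For $k=1$ this means $\alpha=(5,-1)$. We have $\beta^\circ\cdot\alpha=1$ and $\beta^\circ\cdot v_l=0$. The $v_l$ are independent, so $\alpha,v_1,\dots,v_k$ is a basis. Define $\beta(\eta)$ by
$$
\beta(\eta)\cdot\alpha=1,\qquad\beta(\eta)\cdot v_l=\eta_l.
$$
Then $\beta(0)=\beta^\circ$.

*The gap stays at least one.* We claim that $\hat\beta(\eta)\in\mathcal B_n$ for all sufficiently small $\eta\ge0$. For $s=s(x)$, the integer $\beta^\circ\cdot s$ is odd. If its absolute value is at least three, then $|\beta(\eta)\cdot s|\ge1$ for small $\eta$. By symmetry it remains to treat $\beta^\circ\cdot s=1$.

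In that case $s=\alpha+\sum_lg_lv_l$ for some real numbers $g_l$. Set $g_0=0$. The integer vector $d=(s-\alpha)/2$ satisfies
$$
d_k=g_k,\qquad d_j=g_j-4g_{j+1}\quad(0\le j<k).
$$
Downward induction shows that every $g_l$ is an integer. For $j<k$ we have $s_j\le9$ and $\alpha_j\ge3$, so $d_j\le3$ and $4g_{j+1}\ge g_j-3$. Upward induction now shows that every $g_l$ is nonnegative. Hence
$$
\beta(\eta)\cdot s=1+\sum_lg_l\eta_l\ge1.
$$
Fix $0<\eta_0\le\frac15$ such that $k\eta_0^2<1$ and the claim holds on $[0,\eta_0]^k$.

*Tight vectors.* Let $R=\{x:s(x)=\alpha\}$. In each block, these vectors have at least two signs of each kind. Exchanging signs within blocks gives
$$
R^\perp=\{\hat t:t\cdot\alpha=0\}.
$$
By Lemma 2.5, a tight vector is constant on each block with at most one exception. Two blocks cannot both contain an exception, because the two corresponding signs vary independently on $R$ and would produce at least three values. Up to sign, a tight vector therefore has one of the forms
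$$
\hat\beta\ \text{ with }\beta\cdot\alpha=1,\qquad\qquad e_i+\hat t\ \text{ with }t\cdot\alpha=0.
$$

Suppose a vector of the second form lies in $\mathcal B_n$. The entries of $\alpha+v_l$ are odd and lie in $[-5,5]$. So there are sign vectors with block sums $\alpha+v_l$ and with either value of $x_i$. They give $|t\cdot v_l\pm1|\ge1$, that is,
$$
t\cdot v_l=0\quad\text{or}\quad|t\cdot v_l|\ge2\qquad(1\le l\le k). \tag{6}
$$

*The perturbation.* Put $z_l=v_l-\eta_l\alpha$ and
$$
Z=\sum_{l=1}^kz_lz_l^\top+\bigl(c-\|\eta\|^2\bigr)\alpha\alpha^\top.
$$
The terms quadratic in $\eta$ cancel, so $Z$ is affine in $(\eta,c)$. For $\eta\in[0,\eta_0]^k$, every entry of $z_l$ has absolute value at most $8+5\eta_0\le9$.

Let $Y=Y(\eta,c)$ be the $n\times n$ matrix with zero diagonal, with entries $Z_{jj}/72$ between distinct coordinates of $B_j$, and with entries $Z_{jj'}/81$ between different blocks $B_j$ and $B_{j'}$. Then $(Y\hat t)_i=(Zt)_j/9$ for $i\in B_j$. In particular $Y[\hat t]=Z[t]$.

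We check the hypotheses of Lemma 2.4 when $c\ge\|\eta\|^2$.

- If $t\cdot\alpha=0$ and $t\ne0$, then $Y[\hat t]=\sum_l(t\cdot v_l)^2>0$.
- If $\beta\cdot\alpha=1$, then $Y[\hat\beta]=\sum_l(\beta\cdot v_l-\eta_l)^2+c-\|\eta\|^2\ge0$.
- If $t\cdot\alpha=0$, $i\in B_j$ and $e_i+\hat t\in\mathcal B_n$, then
$$
Y[e_i+\hat t]=\sum_l(t\cdot v_l)\Bigl(t\cdot v_l+\tfrac29(z_l)_j\Bigr).
$$
Each term is nonnegative, by (6) and $|(z_l)_j|\le9$.

Lemma 2.4 gives $\varepsilon>0$ such that $\Phi(\eta,c):=X_R+\varepsilon Y(\eta,c)$ lies in $\mathcal G_n$ whenever $\eta\in[0,\eta_0]^k$ and $\|\eta\|^2\le c\le1$. On the other hand,
$$
\Phi(\eta,c)[\hat\beta(\eta)]=1+\varepsilon\bigl(c-\|\eta\|^2\bigr). \tag{7}
$$
Since $\hat\beta(\eta)\in\mathcal B_n$, the matrix lies outside $\mathcal G_n$ when $c<\|\eta\|^2$. ∎

### C.2 The Enclosing Polytope

We use the theorem of Deza, Grishukhin and Laurent (1993). It states that the cone of arrays $(d_{ij})_{0\le i<j\le n}$ satisfying
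$$
\sum_{i<j}\lambda_i\lambda_jd_{ij}\le0\qquad\text{for all }\lambda\in\mathbb Z^{n+1}\text{ with }\sum_i\lambda_i=1
$$
is polyhedral. The following consequence is known. We include its derivation.

**Lemma C.1.** Let $\mathcal H_n$ be the set of symmetric matrices with unit diagonal such that $X[b]\ge1$ for every $b\in\mathbb Z^n$ with odd sum. Then $\mathcal H_n$ is a polytope of positive semidefinite matrices, and it contains $\mathcal G_n$.

*Proof.* Put $e_0=-e_1$ and $d_{ij}=X[e_i-e_j]$. When $\sum_i\lambda_i=1$, expansion gives
$$
\sum_{i<j}\lambda_i\lambda_jd_{ij}=1-X\Bigl[\sum_{i=0}^n\lambda_ie_i\Bigr].
$$
As $\lambda$ ranges over such integer vectors, $\sum_i\lambda_ie_i$ ranges over all integer vectors with odd sum. So $\mathcal H_n$ is an affine preimage of a polyhedral cone.

For $v\in\mathbb Z^n$, letting the integer $M$ tend to infinity in $X[e_1+2Mv]\ge1$ gives $X[v]\ge0$. Thus every $X\in\mathcal H_n$ is positive semidefinite, and $\mathcal H_n$ is bounded. Finally, an integer vector with odd sum has gap at least one, so $\mathcal G_n\subseteq\mathcal H_n$. ∎

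### C.3 Proof of Theorem 4.2

*Lower bound.* If $n\ge18$, use Theorem 4.1 with the cube $Q=[0,\eta_0]^k$. Otherwise use the duplicated section of Theorem 3.1, with $\eta=m$ and $Q=[1,\frac54]$. In both cases we have an affine map $\Phi$ and vectors $b_\eta\in\mathcal B_n$ such that, for $\eta\in Q$:

- $\Phi(\eta,c)\in\mathcal G_n$ whenever $\|\eta\|^2\le c\le\max_{\xi\in Q}\|\xi\|^2$;
- $\Phi(\eta,c)[b_\eta]=1+\varepsilon(c-\|\eta\|^2)$, as in (5) and (7);
- $\|b_\eta\|^2\le M$, for a constant $M$.

Let $P$ be a polyhedron as in the definition of $N_n(\delta)$. Put $h=(2M\delta/\varepsilon)^{1/2}$ and $W_\eta=\Phi(\eta,\|\eta\|^2-h^2)$. Then $W_\eta[b_\eta]=1-\varepsilon h^2$. The distance from $W_\eta$ to $\mathcal G_n$ is therefore at least $\varepsilon h^2/M=2\delta$, so $W_\eta\notin P$.

Suppose $\|\eta-\eta'\|\ge2h$, and let $\bar\eta=(\eta+\eta')/2$. Then
$$
\tfrac12(W_\eta+W_{\eta'})=\Phi\Bigl(\bar\eta,\ \|\bar\eta\|^2+\tfrac14\|\eta-\eta'\|^2-h^2\Bigr)\in\mathcal G_n\subseteq P.
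$$
Hence no defining inequality of $P$ is violated by both $W_\eta$ and $W_{\eta'}$. A grid of spacing $2h$ in $Q$ has at least $c_n\delta^{-k/2}$ points, and each needs its own inequality.

*Upper bound.* The function $\gamma$ is piecewise linear. Cover the surface $\{\|b\|_\infty=1\}$ by finitely many polytopes contained in it, on each of which $\gamma(b)=b\cdot x$ for a fixed $x$. For $0<h\le1$, choose an $h$-net in every face of every one of these polytopes. This takes $O_n(h^{-(n-1)})$ points.

Let $P$ consist of the matrices in $\mathcal H_n$ that satisfy (1) at all net points. Then $P\supseteq\mathcal G_n$. By Lemma C.1, $P$ is defined by $O_n(h^{-(n-1)})$ inequalities.

Fix $X\in P$, and let $f(b)=X[b]-\gamma(b)^2$. A minimizer $b^*$ of $f$ on the surface lies in the relative interior of one of the faces. On that face $f$ is quadratic, and its derivative along the face vanishes at $b^*$. Take a net point $b'$ of that face within distance $h$ of $b^*$. The eigenvalues of $X$ lie in $[0,n]$, so
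$$
0\le f(b')\le f(b^*)+X[b'-b^*]\le f(b^*)+nh^2.
$$
Thus $f\ge-nh^2$ on the surface.

Let $\lambda=n^2h^2$ and $X'=(X+\lambda I)/(1+\lambda)$. Then
$$
(1+\lambda)\bigl(X'[b]-\gamma(b)^2\bigr)=f(b)+\lambda\bigl(\|b\|^2-\gamma(b)^2\bigr). \tag{8}
$$
Suppose $\|b\|_\infty=1$, and let $\rho$ be as in Lemma 2.2.

- If $\rho\le1$, the triangle inequality for the seminorm $\sqrt{X[\cdot]}$ gives $\sqrt{X[b]}\ge1-\rho=\gamma(b)$. Both terms on the right of (8) are then nonnegative.
- If $\rho>1$, then $\|b\|^2\ge1+1/n$, while $\gamma(b)\le1$. The right side of (8) is at least $-nh^2+\lambda/n=0$.

So $X'\in\mathcal G_n$. Its distance from $X$ is at most $\lambda\|X-I\|_F\le n^3h^2$. Taking $h=(\delta/n^3)^{1/2}$ completes the proof. ∎

### C.4 Proof of Theorem 4.3

By Lemma C.1, $\mathcal H_n$ has finitely many vertices, and each is a sum of positive semidefinite matrices of rank one. So there are fixed vectors $w_1,\dots,w_L\in\mathbb R^n$ such that every $X\in\mathcal G_n$ can be written as
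$$
X=\sum_{l=1}^Lq_l\,w_lw_l^\top,\qquad q_l\ge0. \tag{9}
$$

Call $S\subseteq\{\pm1\}^n$ a *half* if it contains exactly one vector from each pair $\{x,-x\}$. We claim that a matrix $X$ with unit diagonal lies in $\mathcal G_n$ if and only if it has a representation (9) with the following property. For every half $S$ there are $y,t\in\mathbb R^L$, depending on $S$, such that
$$
\sum_ly_lw_l\in\operatorname{conv}S,\qquad\sum_lt_l\le1,\qquad
\begin{pmatrix}q_l&y_l\\y_l&t_l\end{pmatrix}\succeq0\quad(1\le l\le L). \tag{10}
$$
There are finitely many halves, so the claim proves the theorem.

*Sufficiency.* Given $b$, choose a half $S$ on which $b\cdot x\ge0$. Then $b\cdot x\ge\gamma(b)$ on $S$. By (10) and the Cauchy–Schwarz inequality,
$$
\gamma(b)\le\sum_ly_l\,(b\cdot w_l)\le\sum_l\sqrt{t_lq_l}\,|b\cdot w_l|\le\sqrt{X[b]}.
$$

*Necessity.* Let $X\in\mathcal G_n$, and fix a representation (9). The compact convex set
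$$
E=\Bigl\{\sum_l\sqrt{q_l}\,\xi_lw_l:\|\xi\|\le1\Bigr\}
$$
has support function $b\mapsto\sqrt{X[b]}$. Suppose it misses $\operatorname{conv}S$ for some half $S$. Strict separation gives $b$ with
$$
\min_{x\in S}b\cdot x>\sqrt{X[b]}\ge0.
$$
The left side then equals $\gamma(b)$, which contradicts $X\in\mathcal G_n$. So some $\xi$ with $\|\xi\|\le1$ gives a point of $\operatorname{conv}S$. The choice $y_l=\sqrt{q_l}\,\xi_l$ and $t_l=\xi_l^2$ satisfies (10). ∎

## Appendix D. Extended Related Work

**Gap inequalities and bisectability.** The inequalities, and their link with rank-one weighted cuts, are due to Laurent and Poljak (1996). Deza and Laurent (1997) place them among the other inequalities for the cut polytope. Emadi (2026) obtained the same quantity as an operator norm, studied it as a function of a real distribution, and separated bisectability from concentration. That paper does not consider the set $\mathcal G_n$. We take from it the two regimes used in the upper bound of Theorem 4.2.

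**Polyhedrality of infinite families.** Integer rounding often makes a curved set polyhedral. Besides the hypermetric cone, this happens for the Chvátal–Gomory closure of every compact convex set (Dadush, Dey and Vielma, 2014). Dey et al. (2026) study roundings of eigenvector inequalities with real coefficients and conjecture that they follow from the Boros–Hammer inequalities, the 0/1 counterpart of $\mathcal H_n$. Our results concern the exact right-hand side $\gamma(b)^2$, which no finite family captures. They do not address that conjecture.

**Conic representations.** Second-order cone representability is restrictive: it already fails for the cone of $3\times3$ positive semidefinite matrices (Fawzi, 2019). The device in (10), which describes the ellipsoid of a weighted sum of fixed rank-one matrices, is standard in optimal experimental design (see Sagnol, 2011).

**Proof techniques.** The second step of Lemma 2.4 is an error bound of the type proved by Hoffman (1952). The passage from an $h$-net to an error of order $h^2$ follows the classical approach to approximating convex bodies (Dudley, 1974). The midpoint count in Theorem 4.2 is a continuous version of the hiding-set argument of Kaibel and Weltge (2015).
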